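# Collapse and recovery under tail-adaptive Bayesian shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global-local-tail (GLT) prior of Lee, Zhao, Pati and Mallick was proposed as a remedy for the collapse of the Horseshoe estimator to zero in moderately sparse regression. We ask which of the two exact posteriors collapses, and find that it is the GLT posterior. With a Gaussian design, $n$ observations, $q$ unit signals among $p$ predictors and unknown error variance, it has an all-or-nothing transition at
$$(n-q)\log(1+\mathrm{SNR})=2q\log\frac{p\log p}{q},$$
for signal-to-noise ratios $\mathrm{SNR}=p^{o(1)}$ bounded away from zero. For very sparse vectors this agrees with the known information-theoretic threshold. When $q/p$ is fixed, the extra factor $\log p$ makes the posterior collapse at every fixed SNR, and until the SNR reaches an explicit power of $\log p$. The Horseshoe posterior does not collapse in this regime. The defect lies in the inverse-gamma prior for the global scale: with a half-Cauchy prior in its place, the posterior recovers moderately sparse vectors whenever the SNR diverges and $q/n$ stays below one.

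## 1. Introduction

Continuous shrinkage priors are widely used in the regression model
$$y=X\beta+\sigma\epsilon,\qquad \epsilon\sim\mathcal N_n(0,\mathbf I_n),\tag{1}$$
where $X$ is an $n\times p$ matrix and $n\le p$. If the true vector $\beta_0$ has $q$ nonzero entries, its sparsity level is $s=q/p$. The theory of these priors mostly concerns $s\to0$. Examples include adaptive contraction of the Horseshoe [2] for normal means [3], the effect of the tail-index on the risk constant [4], contraction in regression when $q\log p=o(n)$ [5], and recent sharp risk results for orthogonal designs with unknown variance [6].

Lee et al. [1] drew attention to the moderately sparse regime, where $s$ is not small. In their experiments the Horseshoe estimator collapsed to zero once $s$ exceeded about $0.02$. They attributed this to its fixed tail-index and introduced the GLT prior, whose tail-index is learned. Their contraction theorem concerns normal means with deterministic hyperparameters and $s\to0$. It therefore leaves open the question behind the construction: *which of the two hierarchical posteriors collapses under moderate sparsity?*

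Our answer has three parts.

(i) The GLT posterior has a sharp threshold, given by one formula at all sparsity levels. Below it the signals are lost, and above it they are recovered (Theorem 4.1).

(ii) When $s$ is bounded away from zero, every fixed SNR lies below the threshold, and the whole GLT posterior collapses (Theorem 4.2).

(iii) In that regime the Horseshoe posterior does not collapse, and it can be consistent on data for which the GLT posterior collapses. Changing one line of the GLT hierarchy removes the collapse (Theorem 4.4).

The closest earlier result is the all-or-nothing theorem of Reeves, Xu and Zadik [7], which followed work of Gamarnik and Zadik [8]. It locates the information-theoretic threshold for binary vectors with $q\le p^{1/2-c}$ and large SNR, when the sparsity, signal size and noise level are known. For fixed $s$, the exact risk is known under the correctly specified prior [9]. Neither result determines the behavior of a hierarchical continuous prior that must learn all three quantities. To our knowledge, no such threshold has been established for the GLT prior.

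We borrow three ideas. Moment bounds organized by overlap with the truth are used in [7, 8]. Lower bounds on the marginal likelihood through prior mass go back to [10]. Negative results based on small prior mass appear in [11] and, for shrinkage priors, in [12]. The main new ingredient is a bound on the joint prior density of the signal coefficients that holds uniformly in the tail-index.

Sections 2 and 3 give finite-sample properties of the two priors. Section 4 states the asymptotic results, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2. Fixed tail rule – The Horseshoe

### 2.1. Prior formulation

Every prior considered here has the form
$$\beta=\sigma\theta,\qquad \theta_j\mid\lambda_j\sim\mathcal N_1(0,\lambda_j^2),\qquad \pi(\sigma^2)\propto1/\sigma^2,\tag{2}$$
with local scales $\lambda_j$ that are independent given the hyperparameters. The Horseshoe uses the half-Cauchy laws $\lambda_j\mid\tau\sim\mathcal C^+(0,\tau)$ and $\tau\sim\mathcal C^+(0,1)$. We write $\Pi$ for the prior and $\widehat\beta=\mathbb E[\beta\mid y]$, leaving conditioning on $X$ implicit.

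### 2.2. A lower bound for the global scale

In [1], collapse of the Horseshoe is diagnosed by a minute posterior mean of $\tau$. No dataset can produce such values.

**Proposition 2.1.** *Suppose the columns of $X$ have norm at most one. For every $y\ne0$ at which the Horseshoe posterior is proper, and every $\delta>0$,*
$$\Pi(\tau\le\delta\mid y)\le\frac{2(p+2)}{\pi}\,\delta.$$
*In particular, $\mathbb E[\tau\mid y]\ge\pi/\{4(p+2)\}$.*

For $p=500$ the lower bound exceeds $1.5\cdot10^{-3}$. Section 6.2 of [1] uses unit-norm columns and $p=500$, and reports $6.53\cdot10^{-15}$ for the collapsed fit. That value must therefore come from the computation. Poor mixing of the global scale in Horseshoe samplers is documented in [13].

## 3. Varying tail rule – The GLT prior

### 3.1. Prior formulation

The GLT prior completes (2) by
$$\lambda_j\mid\tau,\xi\sim\mathcal{GPD}(\tau,\xi),\qquad \tau\mid\xi\sim\mathcal{IG}(p/\xi+1,1),\qquad \xi\sim\log\mathcal N(\mu,\rho^2)\,\mathcal I_{(1/2,\infty)}.\tag{3}$$
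The generalized Pareto law has survival function $(1+\xi x/\tau)^{-1/\xi}$. The hyperparameters $\mu$ and $\rho^2>0$ are arbitrary and fixed.

We also consider the *free-scale GLT prior*, obtained by replacing the middle line of (3) with $\tau\sim\mathcal C^+(0,1)$, independently of $\xi$.

### 3.2. Coefficients of a common size

The following heuristic explains our results. The inverse-gamma law holds $\tau/\xi$ close to $1/p$, so a local scale exceeds one with probability about $p^{-1/\xi}$. Matching this probability to $s$ requires
$$\xi\approx\xi_*=\frac{\log p}{\log(1/s)},$$
which is the shape value derived in [1]. But the logarithms of the large local scales are then spread over a range of length $\xi_*$. A coefficient lands within a constant factor of a prescribed moderate size with probability of order $s/\xi_*$, rather than $s$. For fixed $s$, this costs $\log\log p$ per signal.

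To state the effect precisely, define for $B>1$
$$N_B=\max_{x\ge1/B}\#\{j:\ x\le|\theta_j|\le Bx\}.$$
This is the size of the largest group of non-negligible coefficients of comparable magnitude.

**Proposition 3.1.** *Consider the GLT prior, and let $p>eB$ and $1\le k<p$.*

*(a) Whatever the prior for $\xi$ on $(1/2,\infty)$,*
$$\Pi(N_B>k)\le p\left\{\frac{p\log B}{k\log(p/(eB))}\right\}^k.$$

*(b) For any design with columns of norm at most one, any $\beta_0$, and $y\sim\mathcal N_n(X\beta_0,\sigma_0^2\mathbf I_n)$,*
$$\mathbb E\,\Pi(N_B>k\mid y)\le C\exp\left\{\frac{\|X\beta_0\|^2}{2\sigma_0^2}\right\}\Pi(N_B>k)^{1/2},$$
*where $C$ depends only on $\mu$ and $\rho^2$.*

Thus, if $\|X\beta_0\|^2=O(p\sigma_0^2)$, the posterior allows only $O(p/\log\log p)$ such coefficients, however many the truth contains. This covers correlated designs and the normal mean model.

## 4. Convergence properties of the posteriors

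### 4.1. Setting

We use the uncorrelated data generator of [1, Section 6.1], with population scaling in place of empirical centering and normalization.

**Assumption A.** The entries of $X$ are independent $\mathcal N_1(0,1/n)$ variables. The vector $\beta_0$ equals one on a set $S$ of size $q$ and zero elsewhere. The response follows (1) with $(\beta_0,\sigma_0)$, and $\mathrm{SNR}=q/(n\sigma_0^2)$. As $p\to\infty$,
$$q\to\infty,\qquad n\le p,\qquad \limsup q/n<1,\qquad \liminf\mathrm{SNR}>0.$$

The regime is *moderately sparse* if also $\liminf s>0$. Limits of random quantities are in probability. We say that a posterior

- *collapses* if $q^{-1}\mathbb E[\|\beta\|^2\mid y]\to0$;
- *recovers $\beta_0$* if $q^{-1}\mathbb E[\|\beta-\beta_0\|^2\mid y]\to0$.

As in [1], put $\mathrm{MSE}_S=q^{-1}\|\widehat\beta_S-\mathbf 1\|^2$. Finally, define
$$I=\frac{n-q}{2}\log(1+\mathrm{SNR}),\qquad H=q\log\frac{p\log p}{q}.$$
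Note that $H\sim q\log(\xi_*/s)$, the cost suggested in Section 3.2.

### 4.2. The threshold of the GLT posterior

**Theorem 4.1 (All or nothing).** *Consider the GLT prior under Assumption A.*

*(a) If $\limsup I/H<1$, then $q^{-1}\mathbb E[\|\beta_S\|_1\mid y]\to0$. Hence $\mathrm{MSE}_S\ge1-o_P(1)$.*

*(b) If $\liminf I/H>1$ and $\log\mathrm{SNR}=o(\log p)$, then $q^{-1}\mathbb E[\|\beta_S-\mathbf 1\|^2\mid y]\to0$. Hence $\mathrm{MSE}_S\to0$. If also $\mathrm{SNR}\to\infty$, the posterior recovers $\beta_0$.*

Suppose $q\le p^{1/2-c}$ and that the SNR diverges but is $p^{o(1)}$. The sample size solving $I=H$ is then asymptotic to
$$n^*=\frac{2q\log(p/q)}{\log(1+\mathrm{SNR})}.$$
By [7], if $\limsup n/n^*<1$ and $S$ is uniformly random, no estimator improves on the trivial mean squared error by a constant factor. In this range the GLT posterior thus attains the information-theoretic threshold without knowing $q$, $\sigma_0$ or the signal size.

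### 4.3. Collapse under moderate sparsity

When $s$ is bounded away from zero, $H\sim q\log\log p$, and the conclusion of Theorem 4.1(a) extends to the entire vector.

**Theorem 4.2 (Collapse of the GLT posterior).** *Under Assumption A, in the moderately sparse regime, the GLT posterior collapses whenever $\limsup I/H<1$. In particular, it collapses at every fixed SNR.*

Together, Theorems 4.1(b) and 4.2 identify the critical SNR.

**Corollary 4.3.** *In the moderately sparse regime, suppose $q/n\to r_0\in(0,1)$ and $\mathrm{SNR}=(\log p)^\nu$ for a fixed $\nu\ge0$. The GLT posterior collapses if $\nu<2r_0/(1-r_0)$, and recovers $\beta_0$ if $\nu>2r_0/(1-r_0)$.*

### 4.4. Priors with a free global scale

**Theorem 4.4 (Absence of collapse).** *Suppose Assumption A holds.*

*(a) In the moderately sparse regime, under either the Horseshoe or the free-scale GLT prior, there is $c>0$ such that $q^{-1}\sum_{j\in S}\widehat\beta_j\ge c$ with probability tending to one.*

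*(b) Let $\mathrm{SNR}\to\infty$. The free-scale GLT posterior recovers $\beta_0$ if*
$$\liminf\frac{(n-q)\log(1+\mathrm{SNR})}{2q\log(p/q)}>1.\tag{4}$$
*The Horseshoe posterior recovers $\beta_0$ if $\limsup q/n<1/2$ and (4) holds with $n-2q$ in place of $n-q$.*

Under moderate sparsity, (4) holds as soon as the SNR diverges. For example, take $n/p=0.2$ and $s=0.05$, which are within the range simulated in [1], and let $\mathrm{SNR}=\sqrt{\log p}$. The critical exponent in Corollary 4.3 is $2/3$. The Horseshoe and free-scale GLT posteriors recover $\beta_0$, while the GLT posterior collapses.

## 5. Discussion

The GLT hierarchy asks the shape parameter to control both the number of signals and the spread of their magnitudes. To first order this costs nothing when $\log(1/s)\gg\log\log p$. For fixed $s$, a tail heavy enough to supply the signals is too heavy to give them comparable sizes, and the posterior prefers to discard them. A free global scale separates the two tasks.

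The discrepancy grows only like $\log\log p$, so the results do not conflict with good performance of the GLT prior at the dimensions simulated in [1]. They concern exact posteriors and say nothing about mixing times. In particular, the sampler of [1] recalibrates $\mu$ at every sweep by a Hill estimator, and we have not analyzed that chain. We also leave open the critical window $I/H\to1$, and the noise coefficients in the cases where Theorem 4.1 controls only the signals. The conditions in Theorem 4.4(b) are proved sufficient only.

## Appendix

Write $x_j$ for the columns of $X$, and $\theta_j=\lambda_j\zeta_j$ with $\zeta_j$ standard normal. Positive constants $c,C$ may change between occurrences and do not depend on $p$.

## A.1. Properties of the Horseshoe

### Proof – Proposition 2.1

Integrating out $\beta$ and $\sigma$ gives the likelihood
$$L(\lambda)\propto(\det\Sigma)^{-1/2}(y^\top\Sigma^{-1}y)^{-n/2},\qquad \Sigma=\mathbf I_n+\sum_j\lambda_j^2x_jx_j^\top.$$
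Adding $\Delta\ge0$ to one $\lambda_j^2$ does not increase $y^\top\Sigma^{-1}y$. It multiplies $\det\Sigma$ by $1+\Delta x_j^\top\Sigma^{-1}x_j\le1+\Delta$. Hence it multiplies $L$ by at least $(1+\Delta)^{-1/2}$.

Let $\Lambda\sim\mathcal C^+(0,1)$. The law of $\Lambda^2$ has density proportional to $x^{-1/2}(1+x)^{-1}$. It is a generalized gamma convolution, and therefore self-decomposable [14]. That is, for $0<\tau<t$,
$$t^2\Lambda^2\overset d=\tau^2\Lambda^2+\Delta,$$
with $\Delta$ independent of $\Lambda$. Since the support of $\Lambda^2$ reaches zero, $\Delta\ge0$. Also, $\Delta$ is stochastically smaller than $t^2\Lambda^2$, so
$$1-\mathbb E(1+\Delta)^{-1/2}\le\frac{2t}{\pi}\int_0^\infty\frac{1-(1+x^2)^{-1/2}}{x^2}\,dx=\frac{2t}{\pi}.$$

Apply the decomposition independently to the $p$ coordinates. The marginal likelihood $m$ of the global scale then satisfies
$$m(t)\ge m(\tau)(1-2t/\pi)^p,\qquad \tau<t\le\pi/2.$$
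Let $\delta<\pi/\{2(p+2)\}$, the other case being trivial, and put $\bar m=\sup_{\tau\le\delta}m(\tau)$. Since $(1+t^2)^{-1}\ge1-2t/\pi$,
$$\int_0^\delta\frac{m(t)}{1+t^2}\,dt\le\bar m\delta,\qquad \int_\delta^\infty\frac{m(t)}{1+t^2}\,dt\ge\bar m\int_\delta^{\pi/2}(1-2t/\pi)^{p+1}dt\ge\bar m\left\{\frac{\pi}{2(p+2)}-\delta\right\}.$$
Propriety forces $\bar m<\infty$, and the probability bound follows. It says that $\tau$ stochastically dominates a uniform variable on $(0,\pi/\{2(p+2)\})$, which gives the bound on the mean. ∎

## A.2. Prior analysis for the GLT prior

Put $a=1/\xi\in(0,2)$ and $b=\tau/\xi$. Given the hyperparameters, let $f,\bar F$ be the density and survival function of $\lambda_j$, and let $g,\bar G$ be those of $|\theta_j|$.

**Lemma A.1.** *Under the GLT prior:*

*(a) $xg(x)\le a\bar G(x)$ and $\bar G(x)\le(b/x)^a$ for all $x>0$.*

*(b) For $1\le k\le p$, $0<t\le1$ and $x>e/p$,*
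$$\mathbb E\big[a^{k/t}(b/x)^{ak}\mid\xi\big]\le\{et\log(px/e)\}^{-k/t}.$$

*(c) $\Pi(\|\theta\|_1\le6)\ge\Pi(\xi\le3/4)/2$.*

*Proof.* (a) Since $\bar F(x)=(1+x/b)^{-a}$, we have $xf(x)\le a\bar F(x)$ and $\bar F(x)\le(b/x)^a$. Evaluate these at $x/|\zeta_j|$ and average, using $\mathbb E|\zeta_j|^a\le1$.

(b) The function $\log\Gamma(1+z)$ is convex and vanishes at zero, and $\Gamma(1+z)\ge(z/e)^z$. Therefore
$$\mathbb E[b^{ak}\mid\xi]=a^{ak}\frac{\Gamma(1+(p-k)a)}{\Gamma(1+pa)}\le a^{ak}\,\Gamma(1+pa)^{-k/p}\le(e/p)^{ak}.$$
The expectation in (b) is thus at most $\{ae^{-at\log(px/e)}\}^{k/t}$. Maximize over $a>0$.

(c) For $\xi\le3/4$ we have $\mathbb E[\lambda_j\mid\xi]=\xi/\{p(1-\xi)\}\le3/p$. Apply Markov's inequality. ∎

### Proof – Proposition 3.1

(a) If $N_B>k$, there is an index $i$ with $|\theta_i|\ge1/B$ and there are $k$ other indices with $|\theta_i|\le|\theta_j|\le B|\theta_i|$. Given $(\tau,\xi,\theta_i)$, these $k$ events are independent. By Lemma A.1(a), each has probability at most $a(bB)^a\log B$. A union bound and Lemma A.1(b), with $t=1$, give
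$$\Pi(N_B>k\mid\xi)\le p\binom pk\left\{\frac{\log B}{e\log(p/(eB))}\right\}^k.$$
Now use $\binom pk\le(ep/k)^k$.

(b) After integrating out $\sigma$, the posterior of $\theta$ is proportional to $\ell(\theta)\Pi(d\theta)$, where
$$\ell(\theta)=\mathbb E_\chi\exp\left\{\chi\,\frac{y^\top X\theta}{\|y\|}-\frac{\|X\theta\|^2}{2}\right\}$$
and $\chi$ is an independent chi variable with $n$ degrees of freedom. By symmetry of $\Pi$ and Lemma A.1(c),
$$\int\ell\,d\Pi\ge\int e^{-\|X\theta\|^2/2}\,d\Pi\ge c.$$
When $\beta_0=0$, the vector $\chi y/\|y\|$ is standard normal, so $\ell(\theta)$ has mean one. Every event $A$ for $\theta$ then satisfies $\mathbb E_0\Pi(A\mid y)\le\Pi(A)/c$. For general $\beta_0$, apply the Cauchy–Schwarz inequality. The likelihood ratio against $\beta_0=0$ has second moment $\exp(\|X\beta_0\|^2/\sigma_0^2)$. ∎

## A.3. Convergence properties of the posteriors

### A.3.1. Outline of the proofs

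Assumption A holds from now on. Put
$$\omega^2=\sigma_0^2+q/n,\qquad \gamma=\frac{q}{n\omega^2}=\frac{\mathrm{SNR}}{1+\mathrm{SNR}},\qquad T=I+H.$$
Let $\phi_v$ be the density of $\mathcal N_n(0,v^2\mathbf I_n)$. For a set $A$ of values of $(\theta,\sigma)$, define
$$Z(A)=\int_A\frac{\phi_\sigma(y-X\beta)}{\phi_\omega(y)}\,\Pi(d\theta)\frac{d\sigma}{\sigma}.$$
Writing $Z$ for the total mass, we have $\Pi(A\mid y)=Z(A)/Z$. Lemma A.2 bounds $Z$ from below. Lemmas A.3 and A.4 bound conditional expectations of $Z(A)$, and Markov's inequality turns these into bounds in probability.

We use four facts repeatedly.

(i) The quantities $\gamma$ and $1-s$ are bounded away from zero. Moreover,
$$n\omega^2\asymp q,\qquad \omega=O(1),\qquad n=O(T),\qquad q\le\sqrt{nq}=o(T),\qquad \|y\|^2/\omega^2\sim\chi_n^2.$$
For large $p$, also $H\ge q\log(e/s)\ge\log p$.

(ii) For an $n\times k$ standard Gaussian matrix, each of the events
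$$\{s_{\min}<\sqrt n-\sqrt k-t\},\qquad \{s_{\max}>\sqrt n+\sqrt k+t\}$$
has probability at most $e^{-t^2/2}$, where $s_{\min}$ and $s_{\max}$ are its extreme singular values [15].

(iii) By Stirling's formula, for large $n$ and all $r>0$,
$$\int_0^\infty\Big(\frac\omega v\Big)^n\exp\Big(\frac n2-\frac{nr^2}{2v^2}\Big)\frac{dv}{v}=\frac{\Gamma(n/2)}{2}\Big(\frac{2e}{n}\Big)^{n/2}\Big(\frac\omega r\Big)^n\le\Big(\frac\omega r\Big)^n.\tag{A1}$$

(iv) Let $\mathbb E_S$ denote expectation over the columns outside $S$, given $(y,X_S)$. Define
$$h^2=1+\|\theta_{S^c}\|^2/n,\qquad v=\sigma h,\qquad d^2=\sigma_0^2+\|\beta_S-\mathbf 1\|^2/n.$$
Gaussian convolution gives $\mathbb E_S\phi_\sigma(y-X\beta)=\phi_v(y-X_S\beta_S)$. At fixed $\theta$, we have $dv/v=d\sigma/\sigma$.

Let $\mathcal E$ be the event that $\|y\|^2\le\omega^2(n+\sqrt{nq})$ and
$$s_{\min}([\epsilon,\sqrt nX_S])\ge\sqrt n-\sqrt{q+1}-q^{1/4}=:\sqrt{\kappa n}.$$
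Its probability tends to one, $\kappa$ is bounded away from zero, and $\kappa^{-n/2}\le e^{C\sqrt{nq}}$. On $\mathcal E$ we have $\|y-X_S\beta_S\|^2\ge\kappa nd^2$ for all $\beta_S$. Consequently,
$$\mathbb E_S\frac{\phi_\sigma(y-X\beta)}{\phi_\omega(y)}\le\mathcal K(v,d):=e^{\sqrt{nq}}\Big(\frac\omega v\Big)^n\exp\Big(\frac n2-\frac{\kappa nd^2}{2v^2}\Big).\tag{A2}$$
The function $\mathcal K$ decreases in $d$. By (A1), for every $d_0>0$,
$$\int_0^\infty\mathcal K(v,d_0)\frac{dv}{v}\le e^{C\sqrt{nq}}(\omega/d_0)^n.\tag{A3}$$
Since $d\ge\sigma_0$, the posterior is almost surely proper on $\mathcal E$. All bounds involving $\mathbb E_S$ below are on this event.

### A.3.2. Proofs of Lemmas A.2, A.3 and A.4

**Lemma A.2.**

*(a) Under the GLT prior, $\log Z\ge-\log n-O_P(1)$.*

*(b) If also $\log\mathrm{SNR}=o(\log p)$, then $\log Z\ge I-H-o_P(T)$.*

*(c) With $a_1=1$ for the Horseshoe, or any fixed $a_1\in(0,1]$ for the free-scale GLT prior,*
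$$\log Z\ge\frac{n-(1+a_1)q}{2}\log(1+\mathrm{SNR})-(1+o(1))\,q\log(1/s)-O_P(n).$$

*(d) For these last two priors, in the moderately sparse regime, $\log Z\ge cp$ with probability tending to one.*

*Proof.* (a) For $\omega\le\sigma\le\omega e^{1/n}$,
$$\log\frac{\phi_\sigma(y-X\beta)}{\phi_\omega(y)}\ge-1+\frac{y^\top X\theta}{\sigma}-\frac{\|X\theta\|^2}{2}.\tag{A4}$$
Restrict further to $\|\theta\|_1\le6$. By Lemma A.1(c), the resulting set has prior measure at least $c/n$. Apply Jensen's inequality to the normalized restriction. The linear term averages to zero by symmetry, and the average of $\|X\theta\|^2$ has expectation at most $36$.

(b) and (c). For the Horseshoe, set $(a,b)=(1,\tau)$. Under all three priors, when $a\le1$ and $b\le1$,
$$\bar F(x)\le(b/x)^a\quad(x>0),\qquad xf(x)\ge\frac a4(b/x)^a\quad(x\ge1).\tag{A5}$$
Fix hyperparameters satisfying
$$a\le1,\qquad s/(4e)\le b^a\le s.\tag{A6}$$

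• *Zero coefficients.* All $\lambda_j$ with $j\notin S$ are at most one with probability at least $(1-s)^p\ge e^{-Cq}$. Conditionally on this event, (A5) gives $\mathbb E\lambda_j^2\le2s/(1-s)$. Hence $\|\theta_{S^c}\|^2\le Cq$ with conditional probability at least $1/2$.

• *Nonzero coefficients.* Let $R>0$ and $R_1=\max(1,R)$. The event $R_1\le\lambda_j\le2R_1$ has probability at least $c\,asR_1^{-a}$. Given this event, $|\theta_j-R|\le1$ has probability at least $c/R_1$. Thus, for a constant $C_0$,
$$\Pi(\|\theta-R\beta_0\|^2\le C_0q\mid a,b)\ge(c\,asR_1^{-1-a})^q.\tag{A7}$$
If $R\le1/\sigma_0$, then $\sigma_0^{-2}=(n/q)\mathrm{SNR}$ implies
$$q\log R_1\le\frac q2\log(1+\mathrm{SNR})+\sqrt{nq}.\tag{A8}$$

• *Likelihood.* Put $P_*=\inf_{0<R\le1/\sigma_0}\Pi(\|\theta-R\beta_0\|^2\le C_0q)$. The set
$$\{\sigma_0\le\sigma\le\sigma_0e^{1/n},\ \|\theta-\beta_0/\sigma\|^2\le C_0q\}$$
has prior measure at least $P_*/n$. At each of its points, $\|y-X\beta\|^2/\sigma^2$ is stochastically bounded by $(1+C_0q/n)\chi_n^2$. Its excess over $n$ therefore has a positive part with mean $O(\sqrt n+q)$. Jensen's and Markov's inequalities give
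$$\log Z\ge\frac n2\log(1+\mathrm{SNR})+\log P_*-O_P(\sqrt n+q).\tag{A9}$$

• *Hyperparameters.* For the GLT prior, restrict to
$$\log(1/s)\le a\log(p/2)\le\log(e/s),\qquad 1/(2p)\le b\le2/p.$$
For large $p$ these conditions imply (A6) and $c/\log p\le a\le CH/(q\log p)$. The first confines $\log\xi$ to an interval of length at least $c/\log p$ inside $[0,\log\log p+C]$. Its prior probability is at least $\exp\{-C(\log\log p)^2\}=e^{-o(T)}$. Given $\xi$, the second has probability tending to one uniformly, because $a/b\sim\mathrm{Gamma}(pa+1,1)$ and $pa\to\infty$. Finally, $aq\log(1+\mathrm{SNR})=o(H)$. Substituting (A7) and (A8) into (A9) proves (b).

For the Horseshoe, restrict to $s/2\le\tau\le s$. For the free-scale prior, restrict to $a_1/2\le a\le a_1$ and $s/2\le b^a\le s$. Each event has probability at least $cs^{2/a_1}$, where $c$ may depend on $a_1$. Since $q\to\infty$, the same substitution proves (c).

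(d) Here $q\asymp n\asymp p$ and $\omega\asymp1$. Put $z=X^\top y/\omega$ and $t=\|y\|^2/(n\omega^2)=1+O_P(n^{-1/2})$. Gaussian conditioning gives
$$z\mid y\sim\mathcal N_p\left(t\beta_0/\omega,\ t\{\mathbf I_p-\beta_0\beta_0^\top/(n\omega^2)\}\right).$$
So $z$ can be coupled to a $\mathcal N_p(\beta_0/\omega,\mathbf I_p)$ vector within Euclidean distance $O_P(1)$. Its empirical distribution is consequently within $o_P(1)$, in Wasserstein-1 distance, of
$$P_s=(1-s)\mathcal N_1(0,1)+s\mathcal N_1(1/\omega,1).$$

Fix $K\ge1$. Since $\|z\|_1/n=O_P(1)$, (A4) gives
$$\log Z\ge\log\int_{\|\theta\|_\infty\le K}e^{z^\top\theta-\|X\theta\|^2/2}\,\Pi(d\theta)-O_P(\log n).\tag{A10}$$
Given the hyperparameters, define
$$\psi(x)=\mathbb E[e^{x\theta_1-\theta_1^2/2};\,|\theta_1|\le K],\qquad V=\mathbb E[\theta_1^2;\,|\theta_1|\le K],\qquad W=\bar G(K).$$
Let $Q$ be the product law obtained by tilting the $j$th coordinate of the conditional prior by $e^{z_j\theta_j-\theta_j^2/2}\mathbf 1\{|\theta_j|\le K\}$. Its mean $\bar\theta$ has entries $\psi'(z_j)/\psi(z_j)$. By independence,
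$$\mathbb E_Q(\|X\theta\|^2-\|\theta\|^2)\le\|X\|_{\rm op}^2\|\bar\theta\|^2+K^2\sum_j\big|\|x_j\|^2-1\big|.$$
The last sum is $o_P(p)$, and $\|X\|_{\rm op}\le C$ with probability tending to one. By Jensen's inequality under $Q$, the logarithm of the integral in (A10), conditional on the hyperparameters, is at least
$$\sum_j\Psi(z_j)-o_P(p)=p\int\Psi\,dP_s-o_P(p),\qquad \Psi=\log\psi-C(\psi'/\psi)^2.$$
The error is uniform in the hyperparameters, because the Lipschitz constant of $\Psi$ is at most $K+2CK^3$.

It remains to bound $\int\Psi\,dP_s$ away from zero on a fixed set of hyperparameters of positive prior probability. Choose $c_1>0$ with $s/(2\omega^2)\ge c_1$. By symmetry,
$$\int\psi\,dP_s=\mathbb E[1-s+s\cosh(\theta_1/\omega);\,|\theta_1|\le K]\ge1-W+c_1V.$$
For $1/2\le a\le1$ and $b\le1$, (A5) gives $W\le(b/K)^a$ and
$$cK^2(b/K)^a\le V\le2K^2(b/K)^a.$$
The lower bound, with an absolute constant, comes from $\lambda_1\in[K,2K]$ and $|\zeta_1|\in[1/4,1/2]$. Fix $K$ so large that $W\le c_1V/2$. Symmetry then also gives
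$$|\psi(x)-1|+|\psi'(x)|\le CVe^{(K+1)|x|},\qquad \psi(x)\ge1-W-V/2.$$
For small $V$ we have $\psi\ge1/2$, so $\log\psi\ge(\psi-1)-(\psi-1)^2$. Therefore
$$\int\Psi\,dP_s\ge c_1V/2-C_KV^2.$$
Take $\tau\in[\tau_1/2,\tau_1]$ for a sufficiently small constant $\tau_1$, and, for the free-scale prior, $\xi\in[1,2]$. On this set the right side is bounded below by a positive constant. ∎

The next lemma holds for any proper prior on $\theta$. Put $D=\max(v,d)$, so that $\|\beta-\beta_0\|^2\le2nD^2$.

**Lemma A.3.** *There is a constant $M\ge1$ with the following properties, where $\mathcal D=\{D\le M\omega\}$.*

*(a) On $\mathcal D$, $\|\beta\|^2\le Cq$ and $\sigma\le v\le C$. If $\log Z\ge-n$ with probability tending to one, then*
$$\mathbb E[(1+\|\beta\|^2/q)\mathbf 1_{\mathcal D^c}\mid y]\to0.$$

*(b) If $n^{-1}\log Z\to\infty$, the posterior recovers $\beta_0$.*

*Proof.* We have $\mathcal K(v,d)\le C^n(\omega/D)^n\,v/D$. This is immediate if $v\ge d$. Otherwise it follows from $x^{n+1}e^{-\kappa nx^2/2}\le C^n$ for $x=d/v\ge1$. Hence, for every $r>0$ and $n\ge3$,
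$$\mathbb E_S\int_{D>r\omega}\Big(\frac{D}{r\omega}\Big)^2dZ\le\frac{C^n\omega^n}{(r\omega)^2}\int_0^\infty\max(v,r\omega)^{1-n}\,dv\le2(C/r)^n.$$
Recall that $n\omega^2\asymp q$. Taking $r=M$ large proves (a), and taking $r$ fixed and arbitrarily small proves (b). ∎

For the last lemma, fix $\eta\in(0,1/2)$ and define the following functions of $\beta$:
$$J=\{j\in S:|\beta_j|>\eta\},\qquad k=|J|,\qquad u=(1-\|\beta_S-\mathbf 1\|^2/q)_+.$$
The coordinates in $S\setminus J$ give
$$1-u\ge(1-k/q)(1-\eta)^2,\qquad\text{and hence}\qquad u\le k/q+2\eta.\tag{A11}$$

**Lemma A.4.** *Under the GLT prior, for every nonrandom measurable $A\subset\mathcal D$,*
$$\log\mathbb E_SZ(A)\le\sup_A\{uI-(k/q)H\}+o(T).$$

*Proof.* Constants here may depend on $\eta$.

• *Joint prior density.* Fix $v\le M\omega$ and a set $J\subset S$ of size $k\ge1$. Consider $\beta=v\theta/h$ with $\theta\sim\Pi$. Given $(\tau,\xi,\theta_{S^c})$, the coordinates $\beta_j$, $j\in J$, are independent. By Lemma A.1(a), each has density at most $aw/\eta$ on $\{|\beta_j|>\eta\}$, where
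$$w=\bar G(\eta h/v).$$

We bound $w$ in two ways. First, $h\ge1$ and $v\le C$, so $w\le(b/x_0)^a$ for a constant $x_0>0$.

Second, put $m=\lceil nM^2\omega^2/\eta^2\rceil\le Cq$. Since $\|\theta_{S^c}\|^2<nh^2$, fewer than $m$ of the $|\theta_j|$ with $j\notin S$ reach $\eta h/v$. Thus $w\le U$, where $U$ is the $m$th smallest of the independent uniform variables $\bar G(|\theta_j|)$, $j\notin S$. Set $U=1$ if $m>p-q$. In both cases, using the moments of the beta law in the first,
$$\mathbb EU^k\le\Big(\frac{m+q}{p-q}\Big)^k\le(Cs)^k.$$

Take $t=1/\log(e/s)$, so that $s^{-t}\le e$. Hölder's inequality and Lemma A.1(b) combine the two bounds:
$$\mathbb E(aw)^k\le(\mathbb EU^k)^{1-t}\big(\mathbb E[a^{k/t}(b/x_0)^{ak}]\big)^t\le\left\{\frac{Cs\log(e/s)}{\log p}\right\}^k.$$
Since $\log(e/s)\le H/q$ and $H/q\to\infty$, we have $q\log\log(e/s)=o(H)$. The density of $\beta_J$ on $\{\min_{j\in J}|\beta_j|>\eta\}$ is therefore at most
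$$\exp\{-(k/q)H+o(T)\},\tag{A12}$$
uniformly in $v$ and $J$.

• *Partition.* Split $A$ according to the value of $J$ and the interval $[d_i,d_{i+1})$ containing $d$, where $d_i=\sigma_0e^{i/n}$ for $i\ge0$. The number of nonempty cells is at most
$$2^q\{1+n\log(M\omega/\sigma_0)\}=e^{o(T)}.$$
In a cell, $\beta_J$ lies in the ball about $\mathbf 1$ of radius $\sqrt n\,d_{i+1}$. Its volume is at most
$$(2\pi e\,nd_{i+1}^2/k)^{k/2}\le e^{Cq}(d_i/\omega)^k.$$
Multiplying by (A12) bounds the prior probability of the cell at each fixed $v$. By (A2) and (A3), its contribution to $\mathbb E_SZ(A)$ is at most
$$(\omega/d_i)^{n-k}\exp\{-(k/q)H+o(T)\}.\tag{A13}$$
For $k=0$, this follows directly from (A3).

• *Conclusion.* At any point of the cell, $d^2/\omega^2\ge1-\gamma u$. Convexity gives $-\log(1-\gamma u)\le u\log(1+\mathrm{SNR})$. By (A11), we also have $1-\gamma u\ge(1-k/q)/4$. Splitting $n-k=(n-q)+(q-k)$, we obtain
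$$(n-k)\log\frac{\omega}{d_i}\le1+uI+\frac{q-k}{2}\log\frac{4q}{q-k}\le uI+q+1,$$
where the term containing $q-k$ is zero if $k=q$. Insert this into (A13) and sum over the cells. ∎

### A.3.3. Proofs of Theorems 4.1, 4.2 and 4.4

**Proof – Theorem 4.1.** By Lemmas A.2(a) and A.3(a), the complement of $\mathcal D$ contributes $o_P(1)$ to both posterior expectations in the theorem. On $\mathcal D$ their integrands are bounded. Fix $\delta\in(0,1)$.

• *Below the threshold.* Suppose $I\le(1-c_0)H$ with $c_0\in(0,1)$, and take $\eta=c_0\delta/4$. On $A=\mathcal D\cap\{k\ge\delta q\}$, (A11) gives
$$uI-(k/q)H\le(k/q)(I-H)+2\eta I\le-c_0\delta H/2.$$
Since $T\le2H$, Lemmas A.4 and A.2(a) imply $\Pi(A\mid y)\to0$. On $\mathcal D\setminus A$,
$$\|\beta_S\|_1\le\eta q+\sqrt{\delta q}\,\|\beta\|\le C\sqrt\delta\,q.$$
As $\delta$ is arbitrary, this proves the first claim of (a). The second follows from $\mathrm{MSE}_S\ge1-2\|\widehat\beta_S\|_1/q$.

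• *Above the threshold.* Suppose $I\ge(1+c_0)H$ with $c_0\in(0,1)$, and again take $\eta=c_0\delta/4$. On $A=\mathcal D\cap\{u\le1-\delta\}$,
$$uI-(k/q)H\le u(I-H)+2\eta H\le(1-\delta/2)(I-H).$$
Since $I-H\ge cT$, Lemmas A.4 and A.2(b) imply $\Pi(A\mid y)\to0$. On $\mathcal D\setminus A$ we have $\|\beta_S-\mathbf 1\|^2<\delta q$. This proves the first claim of (b), and Jensen's inequality gives the second. If $\mathrm{SNR}\to\infty$, then $(I-H)/n\to\infty$, and Lemma A.3(b) gives recovery. ∎

**Proof – Theorem 4.2.** Here $q\asymp n\asymp p$. Fix $\delta\in(0,1/4)$. By Theorem 4.1(a) and Lemma A.3(a), the posterior concentrates on
$$A_1=\mathcal D\cap\{\|\beta_S\|_1\le\delta q\}.$$
On this set $d^2\ge\omega^2/2$.

• *Few coefficients are appreciable.* Let $L=\{j:|\beta_j|>\sqrt\delta\}$. On $\mathcal D$, at most $\delta p$ coefficients exceed $\sqrt{C/\delta}$ in absolute value, and $\sigma\le C$. Thus $|L|>2\delta p$ implies $N_B>\delta p$ for a constant $B=B(\delta)$. By (A2), (A3) and Proposition 3.1(a),
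$$\mathbb E_SZ(A_1\cap\{|L|>2\delta p\})\le e^{Cp}\,\Pi(N_B>\lfloor\delta p\rfloor)\le\exp\{-\delta p\log\log p+O(p)\}.$$
By Lemma A.2(a), the posterior concentrates on $A_2=A_1\cap\{|L|\le2\delta p\}$.

• *These coefficients cannot improve the fit.* On $A_2$, let $\beta^L$ be $\beta$ with the coordinates outside $L$ set to zero. Then $\|\beta-\beta^L\|^2\le\delta p$, and
$$y-X\beta^L=[\epsilon,\sqrt nX]\begin{pmatrix}\sigma_0\\(\beta_0-\beta^L)/\sqrt n\end{pmatrix}.$$
The vector on the right lies in one of at most $\binom{p}{\lfloor2\delta p\rfloor}$ fixed subspaces, each of dimension at most $2\delta p+1$. By fact (ii) and a union bound, with probability tending to one, the restrictions of $[\epsilon,\sqrt nX]$ to all these subspaces have smallest singular value at least
$$\sqrt n\,\big\{1-C\sqrt{\delta\log(1/\delta)}\big\}.$$
Also, $\|X\|_{\rm op}\le C$ with probability tending to one. Uniformly on $A_2$, it follows that
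$$\|y-X\beta\|\ge(n\sigma_0^2+\|\beta-\beta_0\|^2)^{1/2}-C\sqrt{q\delta\log(1/\delta)}.$$
The first term is $O(\sqrt q)$, and $\|\beta-\beta_0\|^2\ge\|\beta\|^2+(1-2\delta)q$. Therefore
$$\|y-X\beta\|^2\ge n\omega^2+\|\beta\|^2-Cq\sqrt{\delta\log(1/\delta)},\tag{A14}$$
where $C$ does not depend on $\delta$.

• *Conclusion.* Given $\delta_0>0$, choose $\delta$ so that the last term in (A14) is at most $\delta_0q/2$ in absolute value. Using (A1) and $\|y\|^2/\omega^2=n+O_P(\sqrt n)$,
$$Z(A_2\cap\{\|\beta\|^2\ge\delta_0q\})\le e^{o_P(n)}(1+\gamma\delta_0/2)^{-n/2}.$$
Lemma A.2(a) gives $\Pi(\|\beta\|^2\ge\delta_0q\mid y)\to0$. Lemma A.3(a) turns this into convergence of the posterior second moment. ∎

**Proof – Theorem 4.4.** (a) Put $\bar\beta=q^{-1}\sum_{j\in S}\beta_j$, and let $\theta^\perp$ be the component of $\theta$ orthogonal to $\beta_0$. The vector $X\theta^\perp$ is independent of $(y,X\beta_0)$, so
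$$\mathbb E[\phi_\sigma(y-X\beta)\mid y,X\beta_0]=\phi_{v'}(y-\bar\beta X\beta_0),\qquad v'=\sigma(1+\|\theta^\perp\|^2/n)^{1/2}.$$
Fix $\delta\in(0,1)$. Apply fact (ii) to the two columns $\epsilon$ and $\sqrt{n/q}\,X\beta_0$. Uniformly over $\bar\beta\le\delta$,
$$\|y-\bar\beta X\beta_0\|^2\ge(1-o_P(1))\{n\sigma_0^2+(1-\bar\beta)^2q\}\ge(1-o_P(1))(1-\delta)^2n\omega^2.$$
By (A1) and Markov's inequality, $Z(\bar\beta\le\delta)\le e^{o_P(n)}(1-\delta)^{-n}$. For a sufficiently small constant $\delta$, Lemma A.2(d) then gives $\Pi(\bar\beta\le\delta\mid y)\to0$. By Lemma A.3(a), $\mathbb E[\bar\beta\mid y]\ge\delta-o_P(1)$.

(b) Use Lemma A.2(c), with $a_1=1$ for the Horseshoe and $a_1$ sufficiently small for the free-scale prior. The hypotheses give
$$\log Z\ge cn\log(1+\mathrm{SNR})-O_P(n).$$
Hence $n^{-1}\log Z\to\infty$, and Lemma A.3(b) applies. ∎
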